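# Consistency of One-step Population Size Estimates: Respondent-Driven Capture-Recapture by Counting Half-Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden population can be estimated from a single sample by counting the ties among its members. Khan, Lee, Fellows and Dombrowski gave three such estimators, together with conditions for their consistency.

As stated, those conditions do not suffice: they admit configuration graphs on which both respondent-driven estimators return half the true size. This paper proves the three consistency statements under one further condition, that the sampling fraction tends to zero. For the basic respondent-driven estimator, the proof is a tail bound followed by a union bound, and it uses no property of the referral process. For the cross-seed estimator, the proof needs no balance among the referral trees.

The further condition cannot be dropped, since the respondent-driven statements have counterexamples at every constant sampling fraction.

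**Keywords:** capture-recapture, configuration graphs, respondent-driven sampling.

---

Health agencies often need the size of a population for which no sampling frame exists. Such populations are commonly reached by respondent-driven sampling (RDS), in which subjects recruit their peers by passing on coupons [Hec97]. If subjects also list their contacts, the sample can serve as a capture and the lists as a recapture.

Khan, Lee, Fellows and Dombrowski [KLFD17] built three estimators on this idea. The estimator $n_1$ is meant for uniform samples and $n_2$ for RDS, while $n_3$ modifies $n_2$ by counting only ties between different referral trees. Their main theoretical result, Propositions 1–3 of that paper, asserts that each estimator is consistent. Their argument for $n_2$ compares the RDS sample with an auxiliary uniform sample, and applies the law of the random pairing to a set that was itself selected by following that pairing. Their argument for $n_3$ also takes the referral trees to be of asymptotically equal size.

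The proofs below need none of these steps. The hypothesis for $n_2$ predicts a number of matches proportional to the population size $N$, so a given vertex set misbehaves with probability exponentially small in $N$. When the sampling fraction $c$ tends to zero, there are only $e^{o(N)}$ possible samples. The prediction therefore holds for all of them at once, and it does not matter which one RDS selects.

The original propositions also allow constant $c$. There they are false, so they cannot be proved exactly as printed. We prove them for $c\to0$, with no further restriction on the degrees, and give counterexamples for constant $c$.

## 1 Background

The relevant earlier work falls into three groups.

- **Counting induced edges.** Moment calculations for the subgraph induced by a uniform sample are classical [Fra77]. Kurant, Butts and Markopoulou [KBM12] estimate graph size from induced edges, and suggest using only pairs from different random walks. Fellows [Fel22] develops further estimators for the sampling design of [KLFD17].
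- **Exploring configuration graphs.** Revealing a random pairing one edge at a time is a standard technique [MR95]. It shows that RDS recruits arrive in degree-biased order [Gil11, KMT11], and it gives laws of large numbers for explorations [JL09] of the kind used in Section 3.2.
- **Controlling all vertex sets.** A tail bound combined with a union bound is the usual route to expansion in configuration graphs [Bol88, DGM08]. Our observation is that this device removes the sampling design from the analysis of $n_2$.

We know of no proof of the respondent-driven propositions other than the arguments in [KLFD17]. Sections 2.1, 2.2 and 2.3 treat $n_1$, $n_2$ and $n_3$, and none of the three proofs depends on another. Section 3 examines the condition on the sampling fraction. Section 4 discusses the results and their limitations.

## 2 Consistency of the Population Size Estimators

We first express the quantities of [KLFD17] as counts of half-edges. Parallel edges count with multiplicity, and a loop has two ends.

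**Definition 1.** Let $G=(V,E)$ be a graph on $N$ vertices. For $A\subseteq V$, let $e(A)$ be the number of edges with both ends in $A$, and put
$$\operatorname{vol}(A):=\sum_{v\in A}d(v),\qquad d(A):=\frac{\operatorname{vol}(A)}{|A|},\qquad \widetilde d(A):=\frac{|A|}{\sum_{v\in A}1/d(v)}.$$
Write $L:=\operatorname{vol}(V)$ and $\bar d:=L/N$. A *sample* is a set $S$ of $r=\lfloor cN\rfloor\ge1$ vertices, together with a forest $F$ of referral edges inside $S$. Its volume and its numbers of *free ends* and *matches* are
$$W:=\operatorname{vol}(S),\qquad R:=W-2|F|,\qquad M:=2e(S)-2|F|.$$

**Notation 1.** All objects, including $c\in(0,1]$, depend on a suppressed index along which $N\to\infty$. "Whp" means with probability tending to 1. For random quantities, $\to$, $\sim$ and $o(\cdot)$ are meant in probability. We write $x\asymp y$ if whp $x/y$ lies between two fixed positive constants.

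### 2.1 Consistency for Uniform Random Samples in Graphs

**Definition 2.** For a sample with $F=\emptyset$, let $n_1:=rR/M$.

**Proposition 1.** *Let $S$ be a uniform sample in a simple graph with maximum degree $d_{\max}$. Suppose that $cN\to\infty$ and $c^2\bar d\to\Theta\in(0,\infty)$. If $c\,d_{\max}=o(N)$, and in particular if $c\to0$, then $n_1\sim N$.*

*Proof.* Put $p=r/N\sim c$. Then $\mathbb ER=pL$ and $\mathbb Ee(S)\sim p^2L/2\sim\Theta N/2$. The inclusions in $S$ of two distinct vertices are nonpositively correlated, as are those of two disjoint edges. At most $d_{\max}L$ ordered pairs of distinct edges share a vertex, and each such pair lies in $S$ with probability at most $p^3$. Hence
$$\operatorname{Var}R\le p\,d_{\max}L,\qquad \operatorname{Var}e(S)\le\mathbb Ee(S)+p^3d_{\max}L.$$
Since $d_{\max}/(pL)\sim c\,d_{\max}/(\Theta N)\to0$, Chebyshev's inequality gives $R\sim pL$ and $M\sim p^2L$. Thus $n_1\sim r/p=N$. ∎

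### 2.2 Consistency for Respondent-Driven Samples in Configuration Graphs

In a *configuration graph*, each vertex $v$ carries $d(v)$ half-edges, and the $L$ half-edges are paired uniformly at random. We take the degrees as given. Random degrees are covered by conditioning, because every subsequence has a further subsequence along which the assumptions below hold conditionally on the degrees, almost surely.

**Definition 3.** With $\Delta:=(d(S)-1)/\widetilde d(S)$, let
$$n_2:=\frac{\Delta\,r\,R}{M}=\frac{(W-r)\,R}{\widetilde d(S)\,M}.$$

**Assumption 1.** $\widetilde d(S)\sim\bar d$. In particular, whp $S$ contains no isolated vertex.

**Assumption 2.** $\Delta^2c^2\bar d\asymp1$.

The first is Assumption 1 of [KLFD17]. The second is weaker than the hypotheses of their Propositions 2 and 3. Those require $\Delta^2c^2\bar d$, or its product with a factor in $[1/2,1]$, to converge to a positive constant. Substituting $\Delta=(W-r)/(r\widetilde d(S))$, the two assumptions give
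$$(W-r)^2\asymp NL.\tag{1}$$

We use the Chernoff bound for a hypergeometric variable $Z$ [JŁR00, Corollary 2.3 and Theorem 2.10]:
$$\mathbb P(|Z-\mathbb EZ|\ge\varepsilon\,\mathbb EZ)\le2e^{-\varepsilon^2\mathbb EZ/3}\qquad(0<\varepsilon\le1).\tag{2}$$

**Lemma 1.** *Fix a set $A$ of volume $w$ in a configuration graph, and put $\mu=w^2/L$. For $0<\varepsilon\le1/2$,*
$$\mathbb P\big(|2e(A)-\mu|>2\varepsilon\mu\big)\le4e^{-\varepsilon^2\mu/8}.$$

*Proof.* Generate the pairing by placing the half-edges uniformly at random in two rows of length $L/2$ and joining the two entries of each column. The number $x$ of half-edges of $A$ in the top row is hypergeometric with mean $w/2\ge\mu/2$. Given $x$, the count $e(A)$ is hypergeometric with mean $2x(w-x)/L$. If $|x-w/2|\le\varepsilon w/2$, this mean lies between $(1-\varepsilon^2)\mu/2\ge3\mu/8$ and $\mu/2$. Apply (2) to $x$ and then to $e(A)$. ∎

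The next proposition allows any sampling rule, even one that inspects the whole graph.

**Proposition 2.** *Let $(S,F)$ be a sample chosen in any way from a configuration graph. If Assumptions 1 and 2 hold and $c\to0$, then $n_2\sim N$.*

*Proof.* By (1), there is a constant $\theta>0$ such that whp $W^2/L\ge\theta N$. Fix $\varepsilon\in(0,1/2]$ and apply Lemma 1 to every $r$-set $A$ with $\operatorname{vol}(A)^2/L\ge\theta N$. Since $r=o(N)$, the failure probabilities sum to at most
$$\binom Nr\,4e^{-\varepsilon^2\theta N/8}=e^{o(N)-\varepsilon^2\theta N/8}\to0.$$
Whp $S$ is one of these sets, so $2e(S)\sim W^2/L$.

Now $|F|<r=o(N)$, while whp $W\ge W^2/L\ge\theta N$. Hence $M\sim W^2/L$ and $R\sim W-r\sim W$. It follows that $n_2\sim L/\widetilde d(S)\sim N$. ∎

### 2.3 Consistency when Only Cross-Seed Matches are Counted

The estimator $n_3$ depends on how the sample splits into trees, so here the referral process matters. We use Algorithm 1 of [KLFD17], with neighbors counted with multiplicity.

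**Definition 4.** Fix an integer $b\ge1$. Initially, $k$ uniformly chosen seeds are sampled and *waiting*. At each *turn*, a uniformly chosen waiting subject stops waiting and receives between 1 and $b$ coupons, the number being fixed or drawn independently. She goes through her ties in uniformly random order and recruits each unsampled neighbor she meets, until her coupons or ties run out. Recruits become waiting subjects. Whenever nobody is waiting after a turn, a uniform unsampled vertex is added as a new waiting seed. The process stops once $|S|=r$. We write $D$ for the set of all seeds.

**Notation 2.** Number the referral trees $1,\dots,|D|$ in order of creation. Tree $j$ has $r_j$ vertices and volume $W_j$. For any quantity indexed by trees, write $x_{-j}:=\sum_{i\ne j}x_i$. Note that $\sum_jx_jy_{-j}=\sum_jx_{-j}y_j$.

**Definition 5.** Let $X$ be twice the number of edges joining different trees. Tree $j$ has $W_j-2r_j+2$ free ends, so the cross-seed estimator of [KLFD17] is
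$$n_3:=\frac{U}{\widetilde d(S)\,X},\qquad U:=\sum_j(W_{-j}-r_{-j})(W_j-2r_j+2).$$

We reveal the pairing as recruitment proceeds. A *probe* reveals the partner of an unexposed half-edge of the current recruiter, and both half-edges become exposed. Given the past, the partner is uniform among the other unexposed half-edges. Ties that are already exposed lead into the sample and can be skipped.

Let $q_j$ be the number of probes made from tree $j$, and let $q=\sum_jq_j$. Given the history of the sampling, the remaining $\ell=L-2q$ half-edges are paired uniformly. The next lemma handles them.

**Lemma 2.** *Fix a family of $m$ unordered pairs among $\ell\ge6$ half-edges. The number $Y$ of these pairs that occur in a uniform pairing has mean $\mu=m/(\ell-1)$ and variance at most $3\mu$.*

*Proof.* One pair occurs with probability $1/(\ell-1)$, and two distinct pairs with probability at most $1/((\ell-1)(\ell-3))$. So $\operatorname{Var}Y\le\mu+2\mu^2/(\ell-3)$, and $\mu\le\ell/2$. ∎

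In place of any balance among the trees, we show that the volume outside each tree is much larger than the number of probes made there.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, $2\le k=o(r)$ and $\bar d\to\infty$. Put $h=\bar d^{\,3/4}$. Then whp $q\le2r$ and, for every tree $j$,*
$$|D|\le4q_{-j}\qquad\text{and}\qquad h\,q_{-j}\le2W_{-j}.$$

*Proof.* By (1), $W\asymp L/\sqrt{\bar d}$. Fix $\kappa$ such that whp $W\le\kappa L/\sqrt{\bar d}$. Call a probe *good* if it recruits a vertex of degree at least $h$. Vertices of smaller degree carry at most $Nh$ half-edges. So, while the sampled volume is at most $\kappa L/\sqrt{\bar d}$, each probe fails to be good with conditional probability at most
$$p:=\kappa/\sqrt{\bar d}+h/\bar d\to0.$$
Fix $j\ge0$ and $m\ge1$, where $j=0$ excludes no tree. The probability that $m$ probes are made from outside tree $j$ during this period, with fewer than half of the first $m$ good, is at most $2^mp^{m/2}$. Since $\sum_{m\ge1}(4m+1)2^mp^{m/2}\to0$, whp the following holds.

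> $(*)$ For all $m\ge1$ and $0\le j\le4m$, if at least $m$ probes are made from outside tree $j$, then at least half of the first $m$ are good.

Taking $j=0$ gives $q\le2r$.

Next, a given initial seed makes a probe whp. Indeed, turn $t+1$ takes place whenever $k+bt<r$, and at most $k+bt$ subjects are then waiting. So the seed never gets a turn with probability at most
$$\prod_{0\le t<(r-k)/b}\Big(1-\frac1{k+bt}\Big)\le(k/r)^{1/b}\to0.$$
Whp it has a half-edge, and the first $2r$ probes land on that half-edge with probability at most $2r/(L-4r)\to0$.

By Markov's inequality, whp at least $7k/8$ of the initial seeds make a probe. Every later seed probes at once, unless it completes the sample or is isolated, and whp none is isolated. Since $7k/8-1\ge(k+1)/4$ for $k\ge2$, every tree $j$ satisfies
$$q_{-j}\ge\tfrac78k-1+\max\{|D|-k-1,0\}\ge|D|/4.$$
Thus $j\le4q_{-j}$, and $(*)$ with $m=q_{-j}$ gives $W_{-j}\ge h\,q_{-j}/2$. ∎

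The next proposition uses the condition $\bar d\to\infty$. Lemma 4 below shows that, under the hypotheses of [KLFD17], this is the same as $c\to0$.

**Proposition 3.** *Let $(S,F)$ be an RDS sample in a configuration graph, with $2\le k=o(r)$. If Assumptions 1 and 2 hold and $\bar d\to\infty$, then $n_3\sim N$.*

*Proof.* Put $P=\sum_jW_jW_{-j}$ and $Q=\sum_jW_jq_{-j}$. We show that $U\sim P$ and $X\sim P/L$. By Lemma 3, $\ell\sim L$ and whp $W\le Q\le2P/h$. Since $hW/L\asymp\bar d^{\,1/4}$, this gives
$$Q=o(P),\qquad P/L\to\infty.\tag{3}$$

*The numerator.* Whp $r_{-j}\le|D|+q_{-j}\le5q_{-j}$ for all $j$. Hence
$$0\le P-U\le3\sum_jW_jr_{-j}\le15Q=o(P).$$

*Exposed cross edges.* Let $K$ count the probes that land in a different tree, and let $\Lambda$ be the sum, over all probes, of their conditional probabilities of doing so. For a probe from tree $j$ this probability is at most $W_{-j}/\ell$, so $\Lambda\le Q/\ell$. Since $1+\lambda\le e^\lambda$, the running value of $2^Ke^{-\Lambda}$ is a supermartingale. Markov's inequality gives $\mathbb P(K\ln2>\Lambda+t)\le e^{-t}$. By (3), $K=o(P/L)$.

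*Unexposed cross edges.* Let tree $j$ have $u_j$ exposed and $a_j=W_j-u_j$ unexposed half-edges. An exposed half-edge outside tree $j$ belongs to a probe made from outside that tree, or is the target of one of the $K$ crossing probes. Thus $u_{-j}\le2q_{-j}+K$, and
$$0\le P-\sum_ja_ja_{-j}\le2\sum_jW_ju_{-j}\le4Q+2KL=o(P).$$
Condition on the history, and apply Lemma 2 to the $\frac12\sum_ja_ja_{-j}$ pairs of unexposed half-edges lying in different trees. The number $Y$ of unexposed cross edges has conditional mean $\mu\sim P/(2L)\to\infty$, so Chebyshev's inequality gives $Y\sim P/(2L)$.

Therefore $X=2K+2Y\sim P/L$, and $n_3\sim L/\widetilde d(S)\sim N$. ∎

## 3 Evaluating the Condition on the Sampling Fraction

### 3.1 Vanishing Sampling Fractions

Propositions 2 and 3 of [KLFD17] also assume $|D|=o(r)$. With this hypothesis, the conditions added in Sections 2.2 and 2.3 coincide.

**Lemma 4.** *For an RDS sample in a configuration graph satisfying Assumptions 1 and 2 and $|D|=o(r)$, we have $c\to0$ if and only if $\bar d\to\infty$.*

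*Proof.* If $\bar d\to\infty$, then (1) gives $N\sqrt{\bar d}\asymp W\ge r\widetilde d(S)\sim r\bar d$, so $c\to0$.

Conversely, suppose that $c\to0$ while $\bar d$ is bounded along a subsequence. The first seed is uniform, so by Assumption 1 there are $N_+\sim N$ non-isolated vertices. Hence $L\asymp N$, and (1) gives $W\asymp L$.

Each recruit is drawn from the unsampled vertices with probability proportional to degree. We may therefore list the non-isolated vertices in advance in degree-biased random order $v_1,v_2,\dots$, and take each recruit to be the first unsampled vertex in the list. Then $S\setminus D\subseteq\{v_1,\dots,v_r\}$. Put $w_t=\operatorname{vol}\{v_1,\dots,v_t\}$. The seeds have expected total volume at most $rL/(N-r)=o(L)$, so eventually $\mathbb Ew_r\ge\eta L$ for some constant $\eta>0$.

Given the earlier vertices and the unordered pair $\{v_t,v_{t+1}\}$, the vertex of larger degree is at least as likely to come first. So $\mathbb Ed(v_t)$ is nonincreasing, and $\mathbb Ew_t\ge\eta Lt/r$ for $t\le r$. Uniformly in $t<r$,
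$$\mathbb E\frac1{d(v_{t+1})}=\mathbb E\frac{N_+-t}{L-w_t}\ge\frac{1-o(1)}{\bar d}\Big(1+\frac{\eta t}{r}\Big).$$
Thus $Z=\frac1r\sum_{t\le r}1/d(v_t)$ has mean at least $(1+\eta/2-o(1))/\bar d$. But $Z\le1$, and whp $Z\le1/\widetilde d(S)+|D|/r$. Bounded convergence gives $\mathbb EZ\le1/\bar d+o(1)$, a contradiction. ∎

**Corollary 1.** *Proposition 1 of [KLFD17], for simple graphs, and Propositions 2 and 3 of [KLFD17] hold whenever $c\to0$.*

### 3.2 Constant Sampling Fractions

For $n_1$, take a star and a constant $c<1$. Then $c^2\bar d\to2c^2$, but with probability tending to $1-c$ the sample misses the center and $M=0$.

For $n_2$, the quickest counterexample is $c=1$ in a 3-regular graph, where $M=R$ and so $n_2=2N/3$. The next proposition shows that the failure occurs at every constant fraction.

**Proposition 4.** *Fix $c\in(0,1]$. Both of the following RDS samples in configuration graphs satisfy all hypotheses of Propositions 2 and 3 of [KLFD17].*

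1. *With all degrees 2, two coupons per subject and $k=\lceil\sqrt N\rceil$, we have $n_2\sim n_3\sim N/2$.*
2. *With all degrees 3, three coupons per subject and $k=2$, we have, for $x=(1-c)^{1/3}$,*
$$\frac{n_2}{N}\to\frac{2(1+x+x^2)^2}{3(1+2x+3x^2)}<1.$$

*Proof.* In both cases $\widetilde d(S)=\bar d$, and $\Delta^2c^2\bar d$ is a positive constant. The remaining hypotheses are that $|D|=o(r)$ and that $(|D|-1)/|D|$ has a positive limit. Both follow from the estimates of $|D|$ below. Every subject recruits all her unsampled neighbors, so a new seed is needed only when all components met so far are exhausted.

(1) The graph is a union of cycles, whose expected number is $\sum_{i\le N}1/(2i-1)=o(k)$. Hence $|D|\sim k$. A non-referral edge inside a tree closes one of these cycles, so $M-X=o(k)$. Each tree has two free ends, so
$$n_2=r|D|/M,\qquad n_3=r(|D|-1)/X.$$
It suffices to show that $M\sim2ck$. For $c=1$ this follows from $M=R=2|D|$.

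For $c<1$, let $A_i$ count the unexposed half-edges in the sample after $i$ probes. Stop at the first time $\tau$ when $A_i=0$ or the sample is complete. Probe $i+1$ lowers $A_i$ by 2 with probability
$$Z_i=\frac{A_i-1}{2N-2i-1},$$
and otherwise leaves it unchanged. It follows that $Z_i$ is a martingale. At most $k$ of its steps lower $A_i$, and these have size $O(1/N)$. The others, at most $N$ in number, have size $O(k/N^2)$. So $\operatorname{Var}Z_\tau=O(k/N^2)$ and $Z_\tau\sim Z_0\sim k/N$.

Thus whp $A_\tau>0$ and the sample is complete. Since $2N-2\tau=2(N-r)+A_\tau$, we obtain $A_\tau\sim2(1-c)k$. The probes have found $2k-A_\tau\sim2ck$ matches. By Lemma 2, the expected number of further matches is $O(k^2/N)=O(1)$.

(2) The 3-regular configuration graph is connected whp [FH17], so whp $|D|=2$, and $R\sim cN$. The case $c=1$ was noted above. For $c<1$, let $B_i$ count the unsampled vertices after $i$ probes, stopping when the sample is complete or a new seed is needed. Then $B_i/\pi_i$ is a martingale with bounded increments, where
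$$\pi_i=\prod_{0\le t<i}\Big(1-\frac3{3N-2t-1}\Big)=\Big(1-\frac{2i}{3N}\Big)^{3/2}+o(1).$$
Its variance is $O(N)$, so $\pi_q\to1-c=x^3$. Consequently $\ell\sim3x^2N$, and the sample has $a=3r-2q\sim3(x^2-x^3)N$ unexposed half-edges. Lemma 2 gives
$$M=2(q-|F|)+a^2/\ell+o(N)\sim(1-x)^2(1+2x+3x^2)N.$$
Substituting into $n_2=2rR/(3M)$ gives the limit. Its denominator exceeds its numerator by $1+2x+3x^2-4x^3-2x^4$, which is positive for $0\le x<1$. ∎

## 4 Discussion

At the scale fixed by the hypotheses of [KLFD17], and for $c\to0$, the accuracy of $n_2$ comes from the graph. Every $r$-set of sufficient volume contains the predicted number of edges. The sampling design is needed only to supply that volume and an estimate of the mean degree. Thus Proposition 2 needs no auxiliary sample, no count of seeds and no analysis of referrals.

For $n_3$, the trees may be very unequal. It is enough that most seeds begin to recruit and that most probes reach vertices of high degree.

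### 4.1 Limitations

Proposition 4 shows that no constant sampling fraction can be admitted in the general statements. It does not show that the estimators fail on every sequence of graphs sampled at a constant fraction.

Assumption 1 is a hypothesis here, as it is in [KLFD17]. By Lemma 4, Assumption 2 then excludes vanishing sampling fractions in graphs of bounded mean degree, so neither paper proves consistency in that regime.

We count matches with multiplicity, as the calculation of expected matches in [KLFD17] does. Proposition 3 and Lemma 4 also take recruiters to choose uniformly among their ties. This differs from choosing uniformly among distinct neighbors only where there are parallel edges. The hashed estimators of [KLFD17], for which that paper states no consistency result, are not treated.

## References

[Bol88] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 1988.

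[DGM08] M. Draief, A. Ganesh and L. Massoulié. Exponential random graphs as models of overlay networks. arXiv:0810.3173, 2008.

[Fel22] I. E. Fellows. Estimating population size from a privatized network sample. *Journal of Survey Statistics and Methodology* 10, 2022.

[FH17] L. Federico and R. van der Hofstad. Critical window for connectivity in the configuration model. *Combinatorics, Probability and Computing* 26, 2017. arXiv:1603.03254.

[Fra77] O. Frank. Estimation of graph totals. *Scandinavian Journal of Statistics* 4, 1977.

[Gil11] K. J. Gile. Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. *Journal of the American Statistical Association* 106, 2011.

[Hec97] D. D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 44, 1997.

[JL09] S. Janson and M. J. Luczak. A new approach to the giant component problem. *Random Structures & Algorithms* 34, 2009.

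[JŁR00] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[KBM12] M. Kurant, C. T. Butts and A. Markopoulou. Graph size estimation. arXiv:1210.0460, 2012.

[KLFD17] B. Khan, H.-W. Lee, I. Fellows and K. Dombrowski. One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. arXiv:1710.03953, 2017.

[KMT11] M. Kurant, A. Markopoulou and P. Thiran. Towards unbiased BFS sampling. arXiv:1102.4599, 2011.

[MR95] M. Molloy and B. Reed. A critical point for random graphs with a given degree sequence. *Random Structures & Algorithms* 6, 1995.
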